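# A Short Primal Proof of the Optimality of the Shapley Policy for Feature-Based Newsvendor

Claude

*Autonomous unpublished manuscript*

Zhang, Yang and Gao showed that the Wasserstein robust feature-based newsvendor problem, posed over all measurable policies, is solved by optimizing on the observed features and then extending by the saddle value of a matrix of weighted averages. Their proof combines strong duality for distributionally robust optimization with a theorem of Shapley on matrix games. We prove the full theorem with neither. The saddle point lies at the largest entry of a matrix of slopes, which takes one line to verify. Optimality follows from a biased coin toss that returns any perturbed feature to the sample, with no increase in expected transport and no decrease in expected cost.

*Key words*: Contextual decision-making, Newsvendor, Wasserstein distance, Shapley policy, Coupling

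## 1. Introduction

A newsvendor who observes features before ordering needs a rule for every feature value, although the data contain only finitely many. A distributionally robust model makes the unseen values matter, because an adversary may move probability mass onto them. The resulting minimax problem is infinite-dimensional for both players.

Zhang et al. (2024, Theorem 1) solved this problem for a 1-Wasserstein ball. They confine both players to the observed features, and then extend an optimal policy of the confined problem by an explicit min–max formula. They call the result the *Shapley policy*. To prove it optimal, they dualize both problems and compare the dual objectives. To prove that its min–max and max–min forms agree, they apply a criterion of Shapley (1964) and analyze every $2\times2$ submatrix. Yet the formula contains no dual variable, and it depends only on distances and in-sample orders. This suggests a question: *Can the optimality of the Shapley policy be read directly from its formula?*

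We show that it can, in two steps.

(I) The matrix of weighted averages is a nondecreasing function of a matrix of slopes along each row, and a nonincreasing function of it along each column. The largest slope therefore marks a saddle point (Lemma 1).

(II) Each weighted average is the mean order under a lottery between two observed features. Starting from either of them, the lottery needs no more expected transport than a move to the unseen feature. By convexity, one such lottery serves the adversary at least as well as that move (Lemma 2).

### 1.1. Related Literature

**On the Shapley policy.** The theorem is due to Zhang et al. (2024). So is the idea of splitting transported mass between its origin and one other observed feature, which appears in their Section 3.2. They present that section as intuition and not as a proof. It treats a policy defined by slope minimization, and identifies that policy with the Shapley policy through a picture. Our Lemma 2 is a rigorous version of the splitting idea in which the probabilities are the weights already present in the formula, so that slope minimization is not needed. The two inequalities behind it also occur, combined into a penalized form, in the proof of their Lemma 1. Yang et al. (2026) obtain optimal rules for scalar convex decisions under causal transport, again through a dual reformulation.

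**On Lipschitz extension.** The same min–max formula arose earlier in numerical schemes for the infinity Laplacian. Oberman (2005, Theorem 5) expresses the value that minimizes the largest slope at a point as a weighted average over a steepest pair of neighbors. Le Gruyer (2004, Remark 1.2) states, leaving the verification to the reader, that this value equals both the min–max and the max–min. The saddle point in Lemma 1 is thus implicit in these papers, and we take the choice of pair from Oberman. Our part is the direct verification.

**On Wasserstein duality.** Strong duality is established by Mohajerin Esfahani and Kuhn (2018), Blanchet and Murthy (2019), and Gao and Kleywegt (2023). Zhang et al. (2022) derive it from concavity in the radius and an interchangeability principle. Our proof of the main theorem compares distributions directly and uses no form of duality.

Section 2 states the theorem and Section 3 proves it, apart from a routine check, in Appendix A, that a finite-dimensional minimum is attained. Section 4 compares the two proofs and rederives the in-sample linear program. Section 5 concludes.

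## 2. Model Setup and Main Results

### 2.1. Distributionally Robust Formulation

Features lie in $\mathcal X\subset(\mathbb R^d,\|\cdot\|)$, and demands and orders lie in $\mathcal Z:=\mathbb R_+$. For $b>0$ and $h\ge0$, ordering $y$ against demand $z$ costs

$$\Psi(y,z):=h(y-z)_++b(z-y)_+ .$$

This cost is nonnegative, continuous, and convex in $y$. Let $\widehat{\mathbb P}$ be the empirical distribution of $n$ feature–demand pairs. Its distinct feature values form the set $\widehat{\mathcal X}=\{\widehat x_k:k\in[K]\}$, where $[K]:=\{1,\dots,K\}$. The 1-Wasserstein distance to $\widehat{\mathbb P}$ is

$$\mathcal W(\mathbb P,\widehat{\mathbb P}):=\inf\ \mathbb E\big[\|X-\widehat X\|+|Z-\widehat Z|\big],$$

where the infimum is over all couplings of $(X,Z)\sim\mathbb P$ and $(\widehat X,\widehat Z)\sim\widehat{\mathbb P}$. We call this expectation the *transport cost* of the coupling.

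Let $\mathcal F$ be the set of measurable maps $\mathcal X\to\mathcal Z$, and let $\widehat{\mathcal F}$ be the set of maps $\widehat{\mathcal X}\to\mathcal Z$. Write $\mathcal P_1$ for distributions with finite first moment. For a radius $\rho\ge0$, the worst-case costs of $f\in\mathcal F$ and $\widehat f\in\widehat{\mathcal F}$ are

$$\begin{aligned}
J(f)&:=\sup\big\{\mathbb E_{\mathbb P}[\Psi(f(X),Z)]:\ \mathbb P\in\mathcal P_1(\mathcal X\times\mathcal Z),\ \mathcal W(\mathbb P,\widehat{\mathbb P})\le\rho\big\},\\
\widehat J(\widehat f)&:=\sup\big\{\mathbb E_{\mathbb P}[\Psi(\widehat f(X),Z)]:\ \mathbb P\in\mathcal P_1(\widehat{\mathcal X}\times\mathcal Z),\ \mathcal W(\mathbb P,\widehat{\mathbb P})\le\rho\big\}.
\end{aligned}$$

The full problem and the in-sample problem are

$$v_P:=\inf_{f\in\mathcal F}J(f),\tag{P}$$

$$v_{\widehat P}:=\inf_{\widehat f\in\widehat{\mathcal F}}\widehat J(\widehat f).\tag{$\widehat{\mathrm P}$}$$

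### 2.2. Main Results

Given $\widehat f\in\widehat{\mathcal F}$ and $x\in\mathcal X$, write $y_k:=\widehat f(\widehat x_k)$ and $d_k:=\|x-\widehat x_k\|$. Define a symmetric matrix by

$$A_{jk}(x):=\frac{d_k\,y_j+d_j\,y_k}{d_j+d_k}\quad(j\ne k),\qquad A_{kk}(x):=y_k .$$

For $j\neq k$ the denominator is at least $\|\widehat x_j-\widehat x_k\|>0$. Hence every entry is nonnegative and continuous in $x$.

**Theorem 1 (Zhang et al. 2024).**

(I) *[In-sample problem] Problem $(\widehat{\mathrm P})$ has an optimal solution, and $v_{\widehat P}=v_P$.*

(II) *[Shapley extension] For every $\widehat f\in\widehat{\mathcal F}$ and $x\in\mathcal X$, the two expressions in*

$$f(x):=\min_{j\in[K]}\max_{k\in[K]}A_{jk}(x)=\max_{k\in[K]}\min_{j\in[K]}A_{jk}(x)\tag{S}$$

*agree. The function $f$ belongs to $\mathcal F$, extends $\widehat f$, and satisfies $J(f)=\widehat J(\widehat f)$. If $\widehat f$ is any optimal solution of $(\widehat{\mathrm P})$, then $f$ is optimal for* (P).

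**Remark 1.** The original statement is made under the standing assumption $h\le b$, which we do not need. It also refers to $(\widehat{\mathrm P})$ as a linear program. That reformulation is a separate result there, and we reprove it in Section 4.2 for completeness.

## 3. Proof of Main Results

Fix $\widehat f\in\widehat{\mathcal F}$. Section 3.1 locates the saddle point, Section 3.2 constructs the coin toss, and Section 3.3 deduces the theorem.

### 3.1. Saddle Point from the Steepest Pair

**Lemma 1 (Saddle Point).** *The two expressions in* (S) *agree and define a continuous nonnegative extension $f$ of $\widehat f$. For each $x\in\mathcal X$ there are $p,q\in[K]$ such that*

$$A_{pk}(x)\le f(x)\le A_{qk}(x)\qquad\text{for all }k\in[K].\tag{1}$$

*Proof.* Fix $x$. Define slopes $S_{jk}:=(y_k-y_j)/(d_j+d_k)$ for $j\ne k$ and $S_{kk}:=0$, so that

$$A_{jk}=y_j+d_jS_{jk}=y_k-d_kS_{jk}.$$

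Let $S_{pq}$ be a largest slope. Then for all $j$ and $k$,

$$A_{pk}=y_p+d_pS_{pk}\ \le\ y_p+d_pS_{pq}=A_{pq}=y_q-d_qS_{pq}\ \le\ y_q-d_qS_{jq}=A_{jq}.\tag{2}$$

Thus $(p,q)$ is a saddle point, and both expressions in (S) equal $A_{pq}$. Since $A$ is symmetric, (2) gives (1). If $x=\widehat x_k$, then $d_k=0$ and both bounds in (1) equal $y_k$, so $f$ extends $\widehat f$. Continuity and nonnegativity pass from the entries of $A$ to $f$. $\square$

### 3.2. Rounding to the Sample

Suppose the adversary moves mass from $\widehat x_k$ to $x$, over the distance $d_k$. The same budget carries a fraction $d_k/(d_j+d_k)$ of that mass through $x$ to $\widehat x_j$, with the rest left at $\widehat x_k$. The mean order is then exactly $A_{jk}(x)$. By (1), the adversary can place this mean on either side of $f(x)$.

**Lemma 2 (Rounding).** *Let $(X,Z,\widehat X)$ be a random element of $\mathcal X\times\mathcal Z\times\widehat{\mathcal X}$. Using one independent uniform random variable, one can construct $X'\in\widehat{\mathcal X}$ such that*

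$$\mathbb E\|X'-\widehat X\|\le\mathbb E\|X-\widehat X\|,\qquad \mathbb E[\Psi(\widehat f(X'),Z)]\ge\mathbb E[\Psi(f(X),Z)].$$

*Proof.* Given $(X,Z,\widehat X)=(x,z,\widehat x_k)$, let $j$ be the smallest index that maximizes $\Psi(A_{jk}(x),z)$. This choice compares finitely many continuous functions, so it is measurable. Put $\theta:=d_k/(d_j+d_k)$ if $j\ne k$, and $\theta:=0$ if $j=k$. Let $X'=\widehat x_j$ with probability $\theta$, and let $X'=\widehat x_k$ otherwise.

By the triangle inequality, the conditional mean of $\|X'-\widehat X\|$ is

$$\theta\,\|\widehat x_j-\widehat x_k\|\ \le\ \theta\,(d_j+d_k)\ \le\ \|x-\widehat x_k\|.\tag{3}$$

The conditional mean of $\Psi(\widehat f(X'),Z)$ is

$$\theta\,\Psi(y_j,z)+(1-\theta)\,\Psi(y_k,z)\ \ge\ \Psi(A_{jk}(x),z)\ \ge\ \Psi(f(x),z).\tag{4}$$

The first inequality in (4) is convexity. The second follows from (1) and the choice of $j$, because a convex function on $[A_{pk}(x),A_{qk}(x)]$ is largest at an endpoint. Taking expectations in (3) and (4) proves the lemma. $\square$

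### 3.3. Optimality of the Shapley Policy

*Proof of Theorem 1.* The in-sample adversary has fewer distributions to choose from, so

$$\widehat J(g|_{\widehat{\mathcal X}})\le J(g)\qquad\text{for all }g\in\mathcal F.\tag{5}$$

We claim that equality holds when $g$ is the extension $f$ of Lemma 1. For $\rho=0$ this is clear, since only $\widehat{\mathbb P}$ is feasible.

For $\rho>0$, take any $\mathbb P$ feasible in $J(f)$ and any $\alpha\in(0,1)$. Couple $(X,Z)\sim\mathbb P$ with $(\widehat X,\widehat Z)\sim\widehat{\mathbb P}$ at transport cost at most $\rho/\alpha$. Let $X'$ be given by Lemma 2. The law $\mathbb P'$ of $(X',Z)$ lies in $\mathcal P_1(\widehat{\mathcal X}\times\mathcal Z)$ and is within $\rho/\alpha$ of $\widehat{\mathbb P}$. The mixture $\alpha\mathbb P'+(1-\alpha)\widehat{\mathbb P}$ is then within $\rho$ of $\widehat{\mathbb P}$, as its second part need not move. Since $\Psi\ge0$,

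$$\widehat J(\widehat f)\ \ge\ \alpha\,\mathbb E[\Psi(\widehat f(X'),Z)]\ \ge\ \alpha\,\mathbb E_{\mathbb P}[\Psi(f(X),Z)].$$

Letting $\alpha\uparrow1$ and taking the supremum over $\mathbb P$ gives $\widehat J(\widehat f)\ge J(f)$, which proves the claim.

By Lemma EC.1 in Appendix A, $(\widehat{\mathrm P})$ has an optimal solution. Let $\widehat f^*$ be any such solution and let $f^*$ be its extension (S). By the claim and (5), every $g\in\mathcal F$ satisfies

$$J(f^*)=\widehat J(\widehat f^*)\le\widehat J(g|_{\widehat{\mathcal X}})\le J(g).$$

Hence $f^*$ is optimal for (P), and $v_P=v_{\widehat P}$. $\square$

## 4. Discussions

Nothing in this section is used in the proof of Theorem 1.

### 4.1. Comparison with the Dual Proof

Table 1 lists what replaces each part of the original argument. It leaves out the Lipschitz estimate in Lemma 1 of Zhang et al. (2024), which their proof of the theorem does not need.

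| Task | Zhang et al. (2024) | This paper |
|---|---|---|
| Min–max equals max–min | Shapley's theorem, a description of $2\times2$ matrices without saddle points, three orderings of four values, and a product of four inequalities | The chain (2) |
| Passage from distributions to points | Strong duality for both problems | A coin toss and a mixture with $\widehat{\mathbb P}$ |
| Pointwise comparison | Convexity and the triangle inequality, with zero and positive multipliers treated separately | The same two facts, (3) and (4), with no multiplier |
| Existence of an in-sample optimum | Iterative Lipschitz modification and truncation (their Appendix B) | Continuity and coercivity, with an explicit optimum when $h=0$ |

**Table 1** Ingredients of the two proofs

### 4.2. Linear Programming Reformulation

The following result is contained in Propositions 1 and 2 of Zhang et al. (2024).

**Proposition 1.** *Suppose $h\le b$. Then $v_{\widehat P}$ equals*

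$$\min_{\widehat g\in\widehat{\mathcal F},\,L\ge1}\Big\{b\rho L+\mathbb E_{\widehat{\mathbb P}}[\Psi(\widehat g(X),Z)]:\ \widehat g(\widehat x_j)-\widehat g(\widehat x_k)\le L\|\widehat x_j-\widehat x_k\|\ \ \forall j,k\Big\},\tag{LP}$$

*and every $\widehat g$ that is optimal in* (LP) *is optimal for $(\widehat{\mathrm P})$.*

Since $\Psi(y,z)=\max\{h(y-z),\,b(z-y)\}$, problem (LP) becomes a linear program after adding one variable per observation. The proof is in Appendix B. It replaces the original iterative construction by the formula of McShane (1934), and it uses concavity in the radius as in Zhang et al. (2022).

## 5. Concluding Remarks

The Shapley policy is optimal because the adversary can match every move to an unseen feature by a lottery over observed features. The identity $J(f)=\widehat J(\widehat f)$ uses only a metric on the features and a nonnegative measurable cost that is convex in the order, in line with the scope noted by Zhang et al. (2024). The proof also shows where their two structural restrictions enter. The bracketing (1) needs a scalar decision. The estimate (3) fails if distances are raised to a power greater than one, already when $x$ is the midpoint of $\widehat x_j$ and $\widehat x_k$.

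## Appendix A: Proofs for Section 3.3

**Lemma EC.1.** *The infimum in $(\widehat{\mathrm P})$ is finite and attained.*

*Proof.* Identify $\widehat f$ with $(y_1,\dots,y_K)\in\mathbb R_+^K$, and let $M$ be the largest observed demand. The function $\widehat J$ is finite, because $\Psi(y,z)\le hy+bz$ and every feasible distribution has mean demand at most $M+\rho$. It is continuous, because $\Psi$ is $\max\{b,h\}$-Lipschitz in $y$.

If $h>0$, choosing $\mathbb P=\widehat{\mathbb P}$ gives $\widehat J(\widehat f)\ge\frac hn(\max_ky_k-M)$. The sublevel sets of $\widehat J$ are therefore compact, and a minimizer exists.

If $h=0$, the constant policy $M$ is optimal. Its worst-case cost is at most $b\rho$, since $\Psi(M,z)\le b|z-\widehat z|$ for every observed demand $\widehat z$. Against any $\widehat f$, the adversary may raise demand by $\rho/\varepsilon$ with probability $\varepsilon\in(0,1)$. This gives $\widehat J(\widehat f)\ge b\rho-\varepsilon b\max_ky_k$, and we let $\varepsilon\downarrow0$. $\square$

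## Appendix B: Proofs for Section 4.2

*Proof of Proposition 1.* Let $(\widehat g,L)$ be feasible in (LP). Since $h\le b$ and $L\ge1$, the map $(x,z)\mapsto\Psi(\widehat g(x),z)$ is $bL$-Lipschitz for the distance $\|x-x'\|+|z-z'|$. Hence $\widehat J(\widehat g)$ is at most the objective value of $(\widehat g,L)$. By Lemma EC.1, it now suffices to find, for each $\widehat f$, a feasible pair with objective value at most $\widehat J(\widehat f)$. If $\rho=0$, take $\widehat g=\widehat f$ and $L$ large.

Let $\rho>0$, and let $V(r)$ be the value of $\widehat J(\widehat f)$ at radius $r\ge0$. The function $V$ is finite, and mixing distributions shows that it is concave. So there is $\lambda$ such that

$$V(r)-\lambda r\le V(\rho)-\lambda\rho\qquad\text{for all }r\ge0.$$

Raising every demand by $r$ gives $V(r)\ge b(r-\max_ky_k)$, and letting $r\to\infty$ shows that $\lambda\ge b$. Set

$$L:=\lambda/b,\qquad \widehat g(\widehat x_k):=\min_{j\in[K]}\{y_j+L\|\widehat x_j-\widehat x_k\|\}.$$

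Then $0\le\widehat g\le\widehat f$, and $(\widehat g,L)$ is feasible by the triangle inequality. For each observation $(\widehat x_k,z)$ there is an index $j$ with

$$\Psi(\widehat g(\widehat x_k),z)\le\Psi(y_j,z)-\lambda\|\widehat x_j-\widehat x_k\|.$$

Indeed, if $z<\widehat g(\widehat x_k)$, take $j=k$ and use $\widehat g\le\widehat f$. Otherwise take the index that attains $\widehat g(\widehat x_k)$, for which the left side equals $b(z-y_j)-\lambda\|\widehat x_j-\widehat x_k\|$.

Move each observation to its point $(\widehat x_j,z)$, and let $r$ be the average distance moved. The resulting distribution is within $r$ of $\widehat{\mathbb P}$, so averaging the last display gives

$$\mathbb E_{\widehat{\mathbb P}}[\Psi(\widehat g(X),Z)]\le V(r)-\lambda r\le V(\rho)-\lambda\rho=\widehat J(\widehat f)-b\rho L.\qquad\square$$
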